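# On the reach of the second moment method for circuits in random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marinari and Semerjian conjectured that, for every non-regular and rapidly decaying degree distribution, the second moment of the number of long circuits in a random graph is exponentially larger than the square of the first. We prove this with one family of exceptions, and show that the exceptions are real. If the only degrees are $a,b\ge2$, each with positive density, the number of circuits using a fraction $2/(a+b-1)$ of the edges has a bounded moment ratio and an explicit limit law. We then allow arbitrary deterministic weights on the circuits. For degrees between $2$ and $\Delta\ge3$, with mean $c$ and a positive fraction equal to $\Delta$, the weighted method has a sharp threshold at circuits visiting a fraction $c/\Delta$ of the vertices.

## I. Introduction

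The average number of copies of a pattern in a random graph is usually easy to compute. When the pattern is as large as the graph, this average may come from very rare samples. The classical way to exclude this is to compare the second moment with the square of the first.

For long circuits in random regular graphs the comparison succeeds. Robinson and Wormald [1] used it to prove Hamiltonicity. Janson [2] obtained the limit law of the number of Hamiltonian circuits, and Garmo [3] treated other lengths. Later developments include circuits through prescribed edges [4] and the cycle structure of 2-factors [5]; see [6] for a review. All these works concern regular graphs. The recent progress on the longest circuit of Erdős–Rényi graphs [7,8] rests on other methods.

For general degree distributions, the mean number of circuits was computed by Bianconi and Marsili [9]. Marinari and Semerjian [10] expressed the second moment as an extremum over six parameters. They conjectured (Sec. III A and App. A of [10]) that the moment ratio is exponentially large for every rapidly decaying non-regular distribution, at every length where the mean grows exponentially. They also expected the typical (quenched) entropy to lie strictly below the annealed one. Their evidence was an expansion at small lengths and numerical evaluations, in particular for Hamiltonian circuits with degrees 3 and 4. They pointed out that a similar obstacle in random satisfiability had been removed by weighting the solutions [11].

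This article settles the conjecture and determines how much deterministic weights can help. For graphs with $N$ vertices, $M$ edges and circuits of length $L$ proportional to $N$, the results are as follows.

* For a non-regular degree distribution with finite mean, some mass on degrees at least 3, and maximal degree $o(\sqrt N)$, both predictions hold except possibly in one case. That case is a distribution with exactly two non-zero degrees $a,b\ge2$, at the length $L\sim2M/(a+b-1)$.
* If all degrees equal $a$ or $b$, both predictions fail at this length. The moment ratio is bounded in a window of width exactly of order $N^{3/4}$ around it.
* If the degrees lie between 2 and $\Delta\ge3$, and $\Delta$ has positive density, a suitable weighted count has a bounded moment ratio and a limit law for $L\le 2M/\Delta$. For $L\ge(1+\eta)2M/\Delta$, with $\eta>0$ fixed, every weighting has an exponentially large ratio.

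The common mechanism is that a circuit can be typical of the average only if it is *balanced*, meaning that it uses the same fraction of half-edges in every degree class. The idea of restoring a second moment by a balance condition comes from [11]. Its link with the detectability of planted solutions is discussed in [12]. For regular graphs our limit law reduces to those of [2,3].

Sec. II gives the definitions. Sec. III proves the negative results and Sec. IV the positive ones. Sec. V treats three applications, and we conclude in Sec. VI. Four appendices contain the more technical steps.

## II. Definitions and first moment

### A. The ensembles

Vertex $v$ has degree $d_v$, there are $N_k$ vertices of degree $k$, and $\sum_v d_v=2M$. We assume throughout that

$$
\frac{N_k}{N}\to q_k,\qquad \frac{2M}{N}\to c=\sum_k kq_k<\infty,\qquad \max_v d_v=o(\sqrt N),\qquad \sum_{k\ge3}q_k>0. \tag{1}
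$$

We write $\mathcal S=\{k\ge1:q_k>0\}$, $\Delta=\sup\mathcal S$ and $\pi_k=kq_k/c$.

In the *multigraph ensemble*, $G$ is a uniform pairing of the $2M$ half-edges. Conditioning on the absence of loops and multiple edges gives the *simple ensemble*, which is uniform over graphs with these degrees. Probabilities and averages (overlines) refer to the multigraph ensemble by default. A statement holds *in both ensembles* if it remains true when all of them are conditioned on simplicity.

A circuit $C$ of length $L$ is a set of $L$ disjoint pairs of half-edges forming a cycle through $L$ distinct vertices. Its *profile* $(L_k)$ records how many of these vertices have degree $k$. The number of circuits of length $L$ contained in $G$ is $\mathcal N_L$.

We always take $L\le N-N_0-N_1$ and $L/N\to\ell>0$. Every vertex of degree at least 3 has a half-edge outside $C$, so $M-L$ is of order $N$. Hence

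$$
\hat p=L/M\ \to\ p=2\ell/c\in(0,1).
$$

**Lemma 1.** *Uniformly over circuits $C$, and for $C=\emptyset$, one has $\mathrm{Prob}[G\text{ simple}\mid C\subset G]\ge e^{-o(N)}$. For bounded degrees this probability is bounded away from zero.*

The proof is in App. A. In particular the annealed entropies of the two ensembles agree under (1), a point left open in [10].

### B. Weighted counts

A *weighted count* is a variable

$$
X=\sum_{|C|=L}f(C)\,\mathbb I(C\subset G).
$$

The weights $f\ge0$ are not all zero. They may depend in any way on the circuit and on the degree sequence, but not on $G$.

The associated *planted law* $\mathrm{Prob}^*$ has density $X/\overline X$. It is sampled by drawing $C$ with probability proportional to $f(C)$ and pairing the other half-edges uniformly. For any event $\mathcal G$ and any $s>0$, Markov's inequality gives

$$
\mathrm{Prob}[X>s\overline X]\le \mathrm{Prob}[\mathcal G^{c}]+\mathrm{Prob}^*[\mathcal G]/s. \tag{2}
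$$

We say that $X$ is *dominated by rare graphs* if, for some $\epsilon>0$ and all large $N$,

$$
\mathrm{Prob}\big[X>e^{-\epsilon N}\overline X\big]\le e^{-\epsilon N},\qquad \overline{X^2}\ge e^{\epsilon N}\,\overline X^{\,2}. \tag{3}
$$

By Cauchy–Schwarz, the first inequality implies the second with a smaller $\epsilon$. By Lemma 1, conditioning on simplicity changes $\overline X$ by a factor $e^{o(N)}$ and increases probabilities by at most such a factor. It is therefore enough to prove the first inequality in the multigraph ensemble.

### C. Markings

A *marking* of size $L$ is a set of half-edges that contains two at each of $L$ vertices and none elsewhere. Let $\phi(m)=(2m-1)!!$. Among the $\phi(L)$ pairings of a marking, $2^{L-1}(L-1)!$ are circuits. Their fraction is

$$
r_L=\frac{2^{L-1}(L-1)!}{\phi(L)}\sim\frac12\sqrt{\frac{\pi}{L}}.
$$

If $X$ counts the circuits of $G$ whose marking belongs to a family $\mathcal X$, then

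$$
\overline X=|\mathcal X|\;r_L\,\frac{\phi(L)\,\phi(M-L)}{\phi(M)}. \tag{4}
$$

We use two families: the markings with a given profile, and all markings of size $L$. To sample from them, select each vertex of degree $k$ independently with probability $t_k$, and mark a uniform pair of half-edges at each selected vertex. For a given profile take $t_k=L_k/N_k$. For all markings take $t_k=t_k(\theta_N)$, where

$$
t_k(\theta)=\frac{\binom k2\theta}{1+\binom k2\theta},\qquad \sum_kN_k\,t_k(\theta_N)=L. \tag{5}
$$

Here $\theta_N\in(0,\infty]$ and $t_0=t_1=0$.

In both cases, conditioning this product law on $\mathcal X$ gives the uniform law on $\mathcal X$. When a sum of independent Bernoulli variables has an integer mean, that mean is its most probable value [16]. Each of the constraints defining $\mathcal X$ thus has probability at least $1/(N+1)$.

## III. The obstruction for unbalanced circuits

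### A. A statistic on triples of edges

A balanced circuit has $L_k\approx kN_kL/2M$. We show that the presence of any single unbalanced circuit makes the graph exponentially atypical. The reason is that a circuit cannot contain three edges at one vertex.

**Lemma 2.** *Fix $k\ge1$ and $\eta>0$. There are $\epsilon>0$ and an event $\mathcal G$ such that, for large $N$, $\mathrm{Prob}[\mathcal G^c]\le e^{-\epsilon N}$, while*

$$
\mathrm{Prob}[\mathcal G\mid C\subset G]\le e^{-\epsilon N}\quad\text{for every circuit with}\quad \Big|L_k-\frac{kN_k}{2M}L\Big|\ge\eta N.
$$

*Proof.* Let $n$ be the number of vertices of degree at least 3, which is of order $N$. At each of them fix three half-edges. Let $B_{v,i}$ be 1 if the $i$-th one is paired to a vertex of degree $k$, and 0 otherwise. Define

$$
T(s)=\sum_{v:\,d_v\ge3}\ \prod_{i=1}^3(B_{v,i}-s),\qquad 0\le s\le1.
$$

With $s_0=kN_k/2M$ we have $\overline{T(s)}=n(s_0-s)^3+O(1)$.

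Now condition on $C\subset G$. Among the half-edges outside $C$, the fraction at vertices of degree $k$ is

$$
s_C=\frac{kN_k-2L_k}{2M-2L},\qquad\text{so that}\qquad |s_C-s_0|=\frac{|L_k-s_0L|}{M-L}\ge\frac\eta c .
$$

Each triple contains a half-edge outside $C$. Reveal its partner after those of the other two. Up to an error $O(1/N)$ in total variation, this partner is uniform outside $C$. The corresponding factor of $T(s_C)$ then has mean $O(1/N)$. Hence $T(s_C)$ has conditional mean $O(1)$.

We use the following form of Azuma's inequality [6]. If a function of a uniform pairing of $2m$ points changes by at most $h$ when two pairs are switched, it deviates from its mean by $t$ or more with probability at most $2e^{-t^2/(2mh^2)}$. This applies to $T(s)$ with $h=4$, with or without the conditioning.

Let $\mathcal G$ be the event that

$$
|T(s)-n(s_0-s)^3|\le \tfrac12n(\eta/c)^3\quad\text{for all }s\in[0,1].
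$$

A cubic polynomial is bounded on $[0,1]$ by a constant times its largest absolute value at four fixed points. So $\mathcal G^c$ has exponentially small probability. On $\mathcal G$ we have $|T(s_C)|\ge\frac12n(\eta/c)^3$, which is exponentially unlikely given $C\subset G$. ∎

### B. Arbitrary weights

**Theorem 1.** *Assume (1). Put $\ell_{\rm sm}=c/\Delta$ if $q_1=0$ and $\Delta<\infty$, and $\ell_{\rm sm}=0$ otherwise. If $\ell>\ell_{\rm sm}$, every weighted count is dominated by rare graphs, in both ensembles.*

*Proof.* If $q_1>0$, take $k=1$ and use $L_1=0$. Otherwise take $k\in\mathcal S$ with $k>c/\ell$ and use $L_k\le N_k$. In both cases all circuits of length $L$ satisfy the condition of Lemma 2 with a common $\eta$. Averaging over $C$ gives $\mathrm{Prob}^*[\mathcal G]\le e^{-\epsilon N}$. Now apply (2) with $s=e^{-\epsilon N/2}$. ∎

For a Poisson degree distribution $\ell_{\rm sm}=0$. This remains true for the degree distribution of its 2-core.

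### C. The unweighted count

**Theorem 2.** *Assume (1) and $|\mathcal S|\ge2$. Then $\mathcal N_L$ is dominated by rare graphs, in both ensembles, unless*

$$
\mathcal S=\{a,b\},\quad 2\le a<b,\quad\text{and}\quad \ell=\frac{c}{a+b-1}. \tag{6}
$$

*Proof.* The function $\sum_kq_kt_k(\theta)$ is continuous and strictly increasing on $[0,\infty]$. Hence $\theta_N$ converges to the point $\theta>0$ where it equals $\ell$. By Sec. II C and Hoeffding's inequality, for fixed $k$ and $\eta$, all but an exponentially small fraction of the circuits have $|L_k/N-q_kt_k(\theta)|\le\eta$.

Suppose that $t_k(\theta)\ne k\ell/c$ for some $k\in\mathcal S$. Then Lemma 2 shows that $\mathrm{Prob}^*[\mathcal G]$ is exponentially small, and (2) concludes.

Otherwise $t_k(\theta)=k\ell/c$ on $\mathcal S$. Then $1\notin\mathcal S$, and

$$
\frac{k}{2t_k(\theta)}=\frac k2+\frac1{(k-1)\theta} \tag{7}
$$

is constant on $\mathcal S$. This expression takes the same value at $a\ne b$ exactly when

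$$
\theta=\theta_*=\frac2{(a-1)(b-1)}.
$$

Given $a$ and $\theta$, this determines $b$, so $\mathcal S$ has two elements. Finally $t_k(\theta_*)=k/(a+b-1)$ for $k=a,b$, which gives (6). ∎

## IV. The number of balanced circuits

### A. Statement of the results

In this section the degrees are bounded. Write $\langle u\rangle=\sum_kkN_ku_k/2M$ for averages over half-edges. We attach to a profile the quantities

$$
p_k=\frac{2L_k}{kN_k},\qquad g_k=\frac{p_k-\hat p}{\sqrt{\hat p(1-\hat p)}},\qquad \chi=\langle g^2\rangle . \tag{8}
$$

Thus $\langle g\rangle=0$, and $\chi$ measures the imbalance.

If $\chi\to0$, then $p_k\to p$ on $\mathcal S$, so $1\notin\mathcal S$ and $p\le2/\Delta$. In that case we put

$$
\rho_k=\frac{1-(k-1)p}{(k-1)(1-p)},\qquad \beta=\sum_{k\in\mathcal S}\frac{\pi_k}{k-1},\qquad \gamma=\sum_{k\in\mathcal S}\pi_k(k-1)\rho_k^2 .
$$

The bound $p\le2/k$ gives $|\rho_k|\le1/(k-1)$, so $\gamma\le\beta<1$.

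For each non-empty word $\mathbf k=(k_1,\dots,k_j)$ over $\mathcal S$, let

$$
\lambda_{\mathbf k}=\frac1{2j}\prod_{i=1}^j\pi_{k_i}(k_i-1),\qquad \delta_{\mathbf k}=\prod_{i=1}^j\rho_{k_i}-\prod_{i=1}^j\frac1{k_i-1}.
$$

Let the $Z_{\mathbf k}$ be independent Poisson variables with means $\lambda_{\mathbf k}$.

**Theorem 3.** *Assume (1) and bounded degrees. Let $X$ count the circuits with a given profile, where $L_0=L_1=0$ and $L_k\le N_k$. Suppose that $M\chi^2\to z\in[0,\infty]$.*

*(a) If $z<\infty$, the moment ratio is bounded in both ensembles. In the multigraph ensemble,*

$$
\frac{\overline{X^2}}{\overline X^{\,2}}\ \to\ \frac1{1-p}\sqrt{\frac{1-\beta}{1-\gamma}}\ \exp\Big(\frac z{1-\gamma}\Big). \tag{9}
$$

*(b) If $z=\infty$, then $X/\overline X\to0$ in probability and the moment ratio diverges, in both ensembles.*

*(c) If $z=0$, then $X/\overline X$ converges in law to*

$$
W=\prod_{\mathbf k}(1+\delta_{\mathbf k})^{Z_{\mathbf k}}e^{-\lambda_{\mathbf k}\delta_{\mathbf k}}, \tag{10}
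$$

*with words ordered by length. In the simple ensemble the same holds with only the words of length at least 3. This last limit is almost surely positive unless $\mathcal S=\{2,3\}$ and $p=2/3$.*

**Theorem 4.** *Let all degrees equal $a$ or $b$, with $2\le a<b$ and $q_a,q_b>0$, and let $\ell=c/(a+b-1)$. Then the moment ratio of $\mathcal N_L$ is $e^{o(N)}$ in both ensembles. If moreover*

$$
M^{-3/4}\Big(L-\frac{2M}{a+b-1}\Big)\to\omega\in[-\infty,\infty],
$$

*then (a), (b) and (c) hold for $X=\mathcal N_L$, with*

$$
p=\frac2{a+b-1},\qquad z=\kappa^2\omega^4,\qquad \kappa=\frac{\pi_a\pi_b}{p(1-p)\beta^2}\Big(\frac1{a-1}-\frac1{b-1}\Big)^2 .
$$

We prove the two theorems together. In Theorem 4 the profile of a uniform marking is random, and we first locate it.

Let $p^0_k$, $g^0$ and $\chi^0$ be the quantities (8) for the real-valued profile $N_kt_k(\theta_N)$. Since $\theta_N\to\theta_*$, Eq. (7) gives

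$$
p_k^0-p=-(1+o(1))\,\frac{p^2}{k-1}\Big(\frac1{\theta_N}-\frac1{\theta_*}\Big)=(1+o(1))\,\frac{\hat p-p}{(k-1)\beta}.
$$

The second equality uses $\langle p^0\rangle=\hat p$. Hence $\chi^0=(\kappa+o(1))(\hat p-p)^2$, and $M(\chi^0)^2\to z$.

Under the product law, $L_a$ and $L_b$ are independent binomial variables. The event $L_a+L_b=L$ has probability of order $N^{-1/2}$, and each value of $L_b$ has probability $O(N^{-1/2})$. Conditioning therefore multiplies the probability of each value of $L_a$ by at most a constant. It follows that

$$
g=g^0+O\big(|\zeta|/\sqrt N\big),\qquad \zeta=\frac{L_a-N_at_a(\theta_N)}{\sqrt N}, \tag{11}
$$

where $\zeta$ has sub-Gaussian tails uniformly in $N$. In particular $M\chi^2\to z$ in probability.

### B. The second moment

As in [1,3,10], we decompose two circuits along their common paths. Let $x,y$ be markings and $Q=|x\cap y|$. Both can be unions of pairs of $G$ only if $Q=2Y$ is even. This event then has probability

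$$
\phi(Y)\,\phi(L-Y)^2\,\phi(M-2L+Y)/\phi(M).
$$

Given this event, the sets $x\cap y$, $x\setminus y$ and $y\setminus x$ are paired uniformly and independently.

Let $J$ be the number of vertices where $x$ and $y$ mark the same pair. Then $2(Y-J)$ vertices carry exactly one common half-edge. Suppose that $J<Y$.

A pairing of $x\cap y$ without cycles is built by pairing these $2(Y-J)$ ends and then inserting the $J$ other vertices one at a time. This can be done in $\phi(Y-J)\prod_{i=Y-J}^{Y-1}2i$ ways, a fraction $r_Y/r_{Y-J}$ of all pairings. After the common paths are contracted, $x$ and $y$ each close into a single circuit with probability $r_{L-Y}$, independently.

Let $\mathbb E$ denote the average over independent uniform $x,y\in\mathcal X$. Dividing by the square of (4), we obtain

$$
\frac{\overline{X^2}}{\overline X^{\,2}}=\mathbb E\,\Lambda,\qquad \Lambda=\mathbb I(Q\text{ even})\,R\,F, \tag{12}
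$$

where

$$
R=\frac{\phi(Y)\phi(L-Y)^2\phi(M-2L+Y)\phi(M)}{\phi(L)^2\phi(M-L)^2},\qquad F=\frac{r_Y\,r_{L-Y}^2}{r_{Y-J}\,r_L^2}\quad\text{if }J<Y.
$$

In every case $F$ is a conditional probability divided by $r_L^2$, so $F=O(N)$.

Let $D$ denote relative entropy and $\mathsf B_p$ the Bernoulli law. Let $\hat\nu$ be the joint law of the indicators of $x$ and $y$ at a uniform half-edge. Stirling's formula $\phi(m)\sim\sqrt2\,(2m/e)^m$ gives

$$
R=O(1)\,\exp\big[M\,D(\hat\nu\,\|\,\mathsf B_{\hat p}^{\otimes2})\big]. \tag{13}
$$

The prefactor tends to $\sqrt2$ when all the arguments of $\phi$ diverge.

### C. The exponential order

Assume that $\chi\to0$, or that we are in the setting of Theorem 4. For $k\in\mathcal S$, the one-vertex law $\mu_{k,N}$ of Sec. II C then converges to a law $\mu_k$ on $\{0,1\}^k$. This law marks a uniform pair with probability $kp/2$, and nothing otherwise. Each of its coordinates has law $\mathsf B_p$.

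The global optimization over pairs of circuits reduces to an inequality at a single vertex.

**Lemma 3.** *Let $k\ge2$, $0<p\le2/k$ and $p<1$. Every law $\nu\ll\mu_k$, with marginals $\nu^{(i)}$, satisfies*

$$
D(\nu\|\mu_k)\ge\frac12\sum_{i=1}^kD(\nu^{(i)}\|\mathsf B_p).
$$

*For $k\ge3$, equality holds only if $\nu=\mu_k$.*

The proof is in App. B. Now let $\nu\ll\mu_k^{\otimes2}$ be a law of pairs $(x,y)$, and let $\nu^{(i)}$ be the law of $(x_i,y_i)$. Apply Lemma 3 to the law of $y$ and to each conditional law of $x$ given $y$. By convexity, conditioning $x_i$ on $y_i$ instead of on all of $y$ can only lower its mean relative entropy. The chain rule then gives

$$
D(\nu\|\mu_k^{\otimes2})\ge\frac12\sum_{i=1}^kD(\nu^{(i)}\|\mathsf B_p^{\otimes2}). \tag{14}
$$

For $k\ge3$, equality forces $\nu=\mu_k^{\otimes2}$.

Let $\nu_k$ be the empirical law of the two markings over the vertices of degree $k$. There are $N^{O(1)}$ possible collections $(\nu_k)$. By Sec. II C, each has probability at most $N^{O(1)}\exp[-\sum_kN_kD(\nu_k\|\mu_{k,N}^{\otimes2})]$. In view of (13), its contribution to (12) is governed by

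$$
\mathcal I=\sum_{k\in\mathcal S}q_kD(\nu_k\|\mu_k^{\otimes2})-\frac c2\,D\Big(\frac1c\sum_{k\in\mathcal S}q_k\sum_{i=1}^k\nu_k^{(i)}\ \Big\|\ \mathsf B_p^{\otimes2}\Big).
$$

By (14) and convexity, $\mathcal I\ge0$.

If $\mathcal I=0$, then $\nu_k=\mu_k^{\otimes2}$ for all $k\ge3$ in $\mathcal S$. Strict convexity also forces all the $\nu_k^{(i)}$ to coincide. A law $\nu_2\ll\mu_2^{\otimes2}$ is determined by $\nu_2^{(1)}$, so $\nu_2=\mu_2^{\otimes2}$ as well when $2\in\mathcal S$.

Relative entropy is jointly lower semicontinuous, and the subtracted term is continuous because $0<p<1$. By compactness, $\mathbb E\Lambda=e^{o(N)}$. With Lemma 1, this proves the first assertion of Theorem 4.

Let $\mathcal A_\eta$ be the event that $\nu_k$ is within $\eta$ of $\mu_k^{\otimes2}$ in total variation for every $k\in\mathcal S$. The same argument gives, for every $\eta>0$,

$$
\mathbb E\big[(1+\Lambda)\,\mathbb I(\mathcal A_\eta^c)\big]\to0. \tag{15}
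$$

On $\mathcal A_\eta$ the average (12) reduces to a one-dimensional Gaussian integral. It is computed in App. C, which proves (9). Lemma 1 then bounds the ratio in the simple ensemble, and (a) follows. Part (c) is deduced in App. D.

### D. The case of large imbalance

To prove (b), consider the following sum over the edges of $G$:

$$
U=\frac1\chi\sum_{\{v,v'\}\in G}g_{d_v}\,g_{d_{v'}}.
$$

The function $g/\sqrt\chi$ has mean 0 and mean square 1 over the half-edges. Hence $\overline U=O(1)$.

Under the planted law, given the marking, the marked vertices are placed in a uniform cyclic order and the other half-edges are paired uniformly. The mean of $g/\sqrt\chi$ is $\sqrt{\chi(1-\hat p)/\hat p}$ over marked half-edges, and $-\sqrt{\chi\hat p/(1-\hat p)}$ over the others. Both mean squares are bounded. The planted mean of $U$ is therefore

$$
L\chi\frac{1-\hat p}{\hat p}+(M-L)\chi\frac{\hat p}{1-\hat p}+O(1)=M\chi+O(1).
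$$

Under both laws the variance of $U$ is $O(M)$. To see this, generate each pairing or cyclic order from a uniform permutation. The variance of a function of a uniform permutation of $n$ objects is at most $n/4$ times its mean square change under a uniform transposition [17]. Here that change is a sum of at most eight terms, each with bounded second moment.

If $z=\infty$, then $M\chi\gg\sqrt M$. Take $\mathcal G=\{U\le h_N\sqrt M\}$, with $h_N\to\infty$ slowly. By Chebyshev's inequality, $\mathrm{Prob}[\mathcal G]\to1$ and $\mathrm{Prob}^*[\mathcal G]\to0$.

This also applies in Theorem 4. With two degrees, $g/\sqrt\chi$ is determined up to its sign, so $U$ does not depend on the profile.

By (2), $X/\overline X\to0$ in probability, and Lemma 1 transfers this to simple graphs. A sequence of mean 1 that tends to 0 in probability has a divergent second moment. This proves (b).

## V. Applications

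### A. The longest balanced circuits

Suppose that all degrees lie in $[2,\Delta]$, with $q_\Delta>0$, and that $L\le2M/\Delta$. Then $kN_kL/2M\le N_k$ for every $k$. Round these numbers up or down so that they sum to $L$. The resulting profile has $\chi=O(1/N)$, so Theorem 3 applies with $z=0$. The threshold $c/\Delta$ of Theorem 1 is therefore sharp.

Exclude the case $\mathcal S=\{2,3\}$, $\ell=c/3$. In the simple ensemble the limit (10) is then positive and has mean 1. This makes the planted and uniform laws mutually contiguous [2]. A circuit can thus be hidden in the graph up to the length $2M/\Delta$. For $\ell>c/\Delta$, Lemma 2 detects it however it is chosen.

Taking $L_k=\lfloor kN_k/\Delta\rfloor$ gives an extension of the theorem of [1]. *If all degrees lie in $[2,\Delta]$, with $\Delta\ge3$, $q_\Delta>0$ and $\mathcal S\ne\{2,3\}$, then with high probability the random simple graph has a circuit through every vertex of degree $\Delta$.*

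### B. An equal mixture of degrees 3 and 4

In this test ensemble of [10] the exceptional length is $L=7N/12$. There $p=1/3$, $\beta=17/42$ and $\gamma=3/56$. In the multigraph ensemble,

$$
\overline{\mathcal N_L^2}\,\big/\,\overline{\mathcal N_L}^{\,2}\to\sqrt{75/53}.
$$

Let $H$ denote Shannon entropy. By (4), the annealed entropy at an exceptional length is $\sum_kq_k[H(\mu_k)-\frac k2H(\mathsf B_p)]$. By Theorem 4 it is also the quenched entropy. In the present example,

$$
\sigma_{\rm q}(7/12)=\sigma_{\rm a}(7/12)=\tfrac13\ln\tfrac{32}9>0,
$$

which contradicts the conjecture.

The exception is visible in the belief propagation equations of [10]. At the edge activity $u=(a+b-3)/[(a-1)(b-1)]$, the constant message $y=\sqrt{\theta_*}/u$ solves them at vertices of both degrees. The checks made in [10] at $\ell\to0$ and $\ell=1$ could not detect this isolated length.

### C. Hamiltonian circuits

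Take bounded degrees, all at least 2, and $L=N$. Then $p_k=2/k$. Hence $\chi$ is of order $n'/N$, where $n'$ is the number of vertices whose degree differs from the most frequent one.

By Theorem 3, the moment ratio of the number of Hamiltonian circuits is bounded if and only if $n'=O(\sqrt N)$. When $n'=o(\sqrt N)$, the limit law is that of the regular graph. The scale $\sqrt N$ also appears in [4], for prescribed edges in a regular graph.

## VI. Conclusions and perspectives

For circuits of linear length in graphs with prescribed degrees, the success of the second moment method is decided by balance. Regular graphs are balanced at every length. Among non-regular distributions, the unweighted count is balanced only with two non-zero degrees, and then at a single length. When all degrees lie in $[2,\Delta]$ and $q_\Delta>0$, weights can enforce balance up to $\ell=c/\Delta$ and no further.

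Two questions remain. First, we have not determined the limit law for $0<z<\infty$. In the setting of Theorem 4, Eq. (9) suggests that (10) acquires an independent log-normal factor. Second, Theorem 1 does not cover weights that depend on the graph, or conditioning on statistics finer than the degrees. It would be interesting to find the threshold when neighbourhoods of a fixed radius are prescribed.

## Appendix A: Graphs and multigraphs

We prove Lemma 1. Given $C\subset G$, the remaining $2m$ half-edges are paired uniformly, and $m$ is of order $N$.

We use the following consequence of [18]. Suppose the degrees are bounded, the number of half-edges diverges, and a graph of bounded degree is forbidden. Then a uniform pairing is simple and avoids the forbidden graph with probability bounded away from zero. Forbidding the edges of $C$ settles the case of bounded degrees.

In general, (1) allows us to fix $d$ such that the vertices of degree above $d$ carry at most $m/2$ half-edges. Pair their free half-edges first, one at a time. At least $m$ half-edges remain at each step. At most $d_{\max}(d_{\max}+1)=o(N)$ of them would create a loop or a multiple edge. This stage therefore succeeds with probability $e^{-o(N)}$.

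All remaining half-edges lie at vertices of degree at most $d$, and the bounded case applies to them. ∎

## Appendix B: The entropy inequality

We prove Lemma 3. The constant $1/2$ also occurs in the inequality of Carlen, Lieb and Loss for permutations [13], and in Vontobel's concavity theorem for the Bethe entropy of matchings [14]. We derive the inequality from a covariance bound valid under all external fields, an approach developed in [15].

For $k=2$ the two coordinates are equal, and the inequality is an identity. Let $k\ge3$.

An exponential tilt of $\mu_k$ gives a weight $y_iy_j>0$ to the pair $\{i,j\}$ and a weight $y_0\ge0$ to the empty set. Let $\mathcal Z$ be the total weight, $\Sigma$ the covariance matrix, and $V$ the diagonal part of $\Sigma$. Put

$$
h_{ij}=\sum_{\substack{1\le l\le l'\le k\\ l,l'\notin\{i,j\}}}y_ly_{l'}>0 .
$$

Expanding the products gives

$$
\mathcal Z^2\Sigma_{ij}=y_iy_j(y_0-h_{ij})\quad(i\ne j),\qquad \mathcal Z^2\Sigma_{ii}=\sum_{j\ne i}y_iy_j(y_0+h_{ij}).
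$$

Hence, for every non-zero $w\in\mathbb R^k$,

$$
\mathcal Z^2\,w^{T}(2V-\Sigma)w=\sum_{i<j}y_iy_j\big[y_0(w_i-w_j)^2+h_{ij}(w_i+w_j)^2\big]>0. \tag{B1}
$$

Write the mean of $\nu$ as $p\mathbf 1+u$. If $u=0$, the right side of the lemma vanishes and the claim is immediate.

Otherwise let $0\le s<1$. The point $p\mathbf 1+su$ lies in the relative interior of the convex hull of the support of $\mu_k$. Let $\Phi(s)$ be the least relative entropy, with respect to $\mu_k$, of a law with this mean. The minimum is attained by a tilt, and Legendre duality gives

$$
\Phi(0)=\Phi'(0)=0,\qquad \Phi''(s)=\sup_w\,\big(2w\cdot u-w^T\Sigma w\big).
$$

Choosing $w=(2V)^{-1}u$ and using (B1), we get $\Phi''(s)>\frac12u^TV^{-1}u$. The right side is the second derivative of

$$
\Psi(s)=\frac12\sum_iD(\mathsf B_{p+su_i}\|\mathsf B_p).
$$

Since $\Psi(0)=\Psi'(0)=0$, the difference $\Phi-\Psi$ is positive and increasing on $(0,1)$. Moreover

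$$
\Phi(s)\le D\big((1-s)\mu_k+s\nu\,\|\,\mu_k\big)\le D(\nu\|\mu_k).
$$

Letting $s\to1$ gives $D(\nu\|\mu_k)>\Psi(1)$, as required. ∎

## Appendix C: The Gaussian regime

We prove (9), assuming $z<\infty$. Constants denoted $K$ do not depend on $\eta$, and $N$ is large for the given small $\eta$. Put

$$
\xi=\frac{Q-2M\hat p^2}{\sqrt{2M}\,\hat p(1-\hat p)}.
$$

### 1. The law of the overlap

Condition on the profiles $(L_k)$ and $(L_k')$ of $x$ and $y$. The number of vertices of degree $k$ marked by both is hypergeometric, and thus has the law of a sum of independent Bernoulli variables [19]. Each such vertex contributes to $Q$ an independent overlap in $\{0,1,2\}$, with mean $4/k$ and variance $4(k-2)^2/[k^2(k-1)]$. Therefore $Q$ is distributed as a sum of independent variables with values in $\{0,1,2\}$.

Its mean is $\sum_k4L_kL'_k/(kN_k)$. So $\xi$ has conditional mean

$$
m=\sqrt{2M}\,\langle gg'\rangle .
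$$

This tends to $\sqrt{2z}$, in probability in the setting of Theorem 4.

When $L_k/N_k$ and $L_k'/N_k$ tend to $kp/2$, the variance of $Q$ per vertex of degree $k$ tends to

$$
p^2\Big[\frac{(k-2)^2}{k-1}+(2-kp)^2\Big]=kp^2(1-p)^2\big[1+(k-1)\rho_k^2\big].
$$

By the central limit theorem, $\xi$ converges to a Gaussian variable of mean $\sqrt{2z}$ and variance $1+\gamma<2$.

For $k\ge3$ an overlap takes both values 1 and 2 with positive probability. With high probability there are of order $N$ such vertices marked by both $x$ and $y$. Hence $\mathbb E[(-1)^Qe^{it\xi}]\to0$ for every real $t$. The parity of $Q$ is thus asymptotically uniform and independent of $\xi$.

### 2. The limit

Expanding the relative entropy in (13) gives

$$
M\,D(\hat\nu\|\mathsf B_{\hat p}^{\otimes2})=\frac{\xi^2}4\Big(1+O\big(|\xi|/\sqrt N\big)\Big). \tag{C1}
$$

By (15), $Y/L\to p$ and $J/Y\to\beta$ in probability, so $F\to\sqrt{1-\beta}/(1-p)$. Provided $\Lambda\,\mathbb I(\mathcal A_\eta)$ is uniformly integrable, we obtain

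$$
\mathbb E\Lambda\to\frac12\cdot\sqrt2\cdot\frac{\sqrt{1-\beta}}{1-p}\cdot\sqrt{\frac2{1-\gamma}}\,e^{z/(1-\gamma)}.
$$

The four factors come from the parity, the prefactor of (13), $F$, and the Gaussian average of $e^{\xi^2/4}$. Their product is (9).

### 3. Uniform integrability

On $\mathcal A_\eta$ we have $F\le K$ and $|\xi|+|m|\le K\eta\sqrt N$. By (C1),

$$
\Lambda\le Ke^{(1+K\eta)\xi^2/4}.
$$

For profiles compatible with $\mathcal A_\eta$, the conditional variance of $\xi$ is at most $1+\gamma+K\eta$. For $t\le K\eta\sqrt N$, Bernstein's inequality then bounds the conditional probability of $|\xi-m|\ge t$ by

$$
2\exp\Big[-\frac{t^2}{2(1+\gamma+K\eta)}\Big].
$$

Fix $\alpha>0$ with $(1+\alpha)^3(1+\gamma)<2$, and use $\xi^2\le(1+\alpha)(\xi-m)^2+(1+1/\alpha)m^2$. For small $\eta$, integrating the tail bound gives

$$
\mathbb E\big[\Lambda^{1+\alpha}\,\mathbb I(\mathcal A_\eta)\mid\text{profiles}\big]\le Ke^{Km^2}.
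$$

In Theorem 3, $m$ is bounded. In Theorem 4, Eq. (11) and $g^0=O(N^{-1/4})$ give, for compatible profiles,

$$
m^2\le K+K(\zeta^4+\zeta'^4)/N\le K+K\eta^2(\zeta^2+\zeta'^2).
$$

Since $\zeta$ and $\zeta'$ are independent and sub-Gaussian, the bound has a bounded average for small $\eta$. This proves uniform integrability in both cases. ∎

## Appendix D: Conditioning on short cycles

We prove (c) with the small subgraph conditioning theorem [2], in the following form. Suppose that:

* a countable family of counting variables converges jointly to independent Poisson variables $Z_i$ with means $\lambda_i>0$;
* under the law biased by $X/\overline X$, the same holds with means $\lambda_i(1+\delta_i)$;
* $\overline{X^2}/\overline X^{\,2}\to\exp\sum_i\lambda_i\delta_i^2<\infty$.

Then $X/\overline X$ converges in law, jointly with the counts, to $\prod_i(1+\delta_i)^{Z_i}e^{-\lambda_i\delta_i}$. Almost surely, this limit vanishes only if $Z_i>0$ for some $i$ with $\delta_i=-1$.

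Our counting variables are the numbers of cycles of $G$, including loops and double edges, with a given word of degrees over $\mathcal S$ up to rotation and reflection. Equivalent words have the same $\delta_{\mathbf k}$, so merging them does not change the law of (10).

Fix a union $\Gamma$ of short cycles, made of $h$ pairs. It lies in $G$ with probability $(1+o(1))(2M)^{-h}$.

Now work under the planted law, given the marking. Then $\Gamma$ can lie in $G$ only if each of its pairs joins half-edges in the same state, and none of its cycles is entirely marked. If this holds, with $h_1$ marked pairs, the probability is

$$
(1+o(1))\,(2M)^{-h}\,p^{-h_1}(1-p)^{-(h-h_1)}.
$$

Indeed, $2^{L-h_1-1}(L-h_1-1)!$ circuits on the marking contain the prescribed pairs.

A union of distinct cycles that are not vertex-disjoint has more edges than vertices. Such unions contribute $O(1/N)$ to the joint factorial moments under both laws.

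For disjoint cycles, the markings at the vertices involved are asymptotically independent with laws $\mu_k$. Let $P_k(s,s')$ be the probability under $\mu_k$ that one half-edge has state $s'$, given that another has state $s$. These $2\times2$ stochastic matrices all preserve $\mathsf B_p$, so they share their eigenvectors. Since $P_k(1,1)=1/(k-1)$, their eigenvalues are $1$ and $\rho_k$. Planting thus multiplies the contribution of each cycle by

$$
\mathrm{Tr}\prod_iP_{k_i}-\prod_iP_{k_i}(1,1)=1+\delta_{\mathbf k}.
$$

There are $(1+o(1))\prod_iN_{k_i}k_i(k_i-1)$ possible rooted and oriented cycles with word $\mathbf k$. Each cycle of length $j$ has $2j$ rootings and orientations. The method of moments now gives the two Poisson limits.

Put $\rho=\sum_k\pi_k\rho_k$, so that $|\rho|\le\beta$ and $1-\rho=(1-\beta)/(1-p)$. Then

$$
\exp\sum_{\mathbf k}\lambda_{\mathbf k}\delta_{\mathbf k}^2=\exp\sum_{j\ge1}\frac{\gamma^j-2\rho^j+\beta^j}{2j}=\frac{1-\rho}{\sqrt{(1-\gamma)(1-\beta)}}.
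$$

This equals (9) at $z=0$, which proves (10) for multigraphs.

Loops or double edges involving a degree outside $\mathcal S$ have probability $o(1)$. Conditioning on simplicity therefore amounts to setting the counts of lengths 1 and 2 to zero. Since $X/\overline X$ is bounded in $L^2$, its conditional mean converges too. Dividing by this mean removes the factors of lengths 1 and 2 from (10).

Finally, $1+\delta_{\mathbf k}\ge\prod_iP_{k_i}(0,0)$, and $P_k(0,0)>0$ unless $k=3$ and $p=2/3$. In that case $\mathcal S\subset\{2,3\}$, and a word with $n$ letters equal to 3 has $\delta_{\mathbf k}=(-1/2)^n-(1/2)^n$. This equals $-1$ only for $n=1$. For words of length at least 3, that requires $2\in\mathcal S$. ∎

## References

[1] R. W. Robinson and N. C. Wormald, Random Struct. Alg. **3**, 117 (1992); **5**, 363 (1994).

[2] S. Janson, Combin. Probab. Comput. **4**, 369 (1995).

[3] H. Garmo, Random Struct. Alg. **15**, 43 (1999).

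[4] R. W. Robinson and N. C. Wormald, Random Struct. Alg. **19**, 128 (2001).

[5] K. Adler and S. Haber, arXiv:2611.24574.

[6] N. C. Wormald, *Models of random regular graphs*, in Surveys in Combinatorics, Cambridge University Press, 239 (1999).

[7] M. Anastos and A. Frieze, arXiv:1907.03657.

[8] H. Bai, X. Wu and J. Yan, arXiv:2612.40658.

[9] G. Bianconi and M. Marsili, J. Stat. Mech. P06005 (2005).

[10] E. Marinari and G. Semerjian, J. Stat. Mech. P06019 (2006), arXiv:cond-mat/0603657.

[11] D. Achlioptas and Y. Peres, J. Amer. Math. Soc. **17**, 947 (2004).

[12] F. Krzakala and L. Zdeborová, Phys. Rev. Lett. **102**, 238701 (2009).

[13] E. Carlen, E. H. Lieb and M. Loss, Methods Appl. Anal. **13**, 1 (2006).

[14] P. O. Vontobel, IEEE Trans. Inf. Theory **59**, 1866 (2013).

[15] N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong, arXiv:2106.04105.

[16] J. N. Darroch, Ann. Math. Statist. **35**, 1317 (1964).

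[17] P. Diaconis and M. Shahshahani, Z. Wahrsch. Verw. Gebiete **57**, 159 (1981).

[18] E. A. Bender and E. R. Canfield, J. Combin. Theory A **24**, 296 (1978); B. D. McKay, Ars Combin. **19A**, 15 (1985).

[19] J. Pitman, J. Combin. Theory A **77**, 279 (1997).
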